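# Self-Smoothing Returns: A Horizon Threshold for the Curse of Dimensionality in Multivariate Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate distributional critic must learn a law on $\mathbb R^d$, and without smoothness assumptions the standard Wasserstein guarantee from $n$ samples is $n^{-1/d}$. We show that a long horizon removes this curse, and we locate the horizon at which it does. Let $v$ be the variance that reward noise adds to the return in every direction, divided by the squared diameter of a single reward law. We prove that the Bellman recursion smooths its own fixed point: at noise level $\sigma$, the return law lies pointwise below a mixture of wide Gaussians, up to a factor of order $\sigma^{-\kappa}$ with $\kappa=d\exp(-v^{1-o(1)})$. Rewards may be atomic, returns may be multimodal, and the chain need not mix. The minimax rate is governed by an effective dimension $de^{-\Theta(v)}$. For $v\geq(\log d)^{1+o(1)}$, replaying stored transitions has error at most $C\sqrt{SH^3/n}$ on $S$ state–action pairs at horizon $H$, with a universal constant $C$. This is optimal, and the score field is then learned at rate $n^{-1+o(1)}$. For $v\leq c\log d$, every estimator needs superpolynomially many samples. For well-spread noise of any amplitude, the threshold is $H\asymp d\log d$. Particle and categorical critics need exponentially many atoms even above it.

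## 1 Introduction

With vector rewards, distributional reinforcement learning estimates the joint law of $d$ discounted sums (Bellemare et al., 2017; Zhang et al., 2021). The Wasserstein distance $w_1$ is the natural error, since it controls every Lipschitz utility. For $d=1$, the law costs essentially no more samples than its mean (Rowland et al., 2024; Peng et al., 2024). For $d\geq3$, contraction and the convergence of empirical measures give only $n^{-1/d}$ (Fournier and Guillin, 2015). Faster rates have required a weaker metric or a restricted model class.

Haußmann and Kandemir (2026) replace grids and particles by the scores of the return law at all noise levels. They bound the $w_1$ error by a multi-level score risk, and they show that the field is regular for Gaussian mixtures and stiff for atomic laws. This leaves open whether polynomially many transitions can make the risk small. For an arbitrary law at noise level $\sigma$, the number of samples needed grows like $\sigma^{-d}$.

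Return laws are not arbitrary. The same authors observe that a Bellman step exchanges the level $\sigma$ for $\sigma/\gamma$. We show that each step also converts a fixed fraction of its reward noise into Gaussian noise, at a cost that is nearly exponentially small (Theorem 1). Late rewards smooth the fine scales, which lets earlier rewards smooth the coarse ones. We call this *self-smoothing*. It replaces $\sigma^{-d}$ by $\sigma^{-\kappa}$, with no hidden constant that depends on $d$ (Corollary 1).

Self-smoothing gives a dimension-free policy-evaluation bound (Theorem 2) and a polynomial bound on the score risk (Theorem 3). A resonant MDP shows that the effective dimension decays no faster than exponentially (Theorem 4). Together they locate the threshold (Corollary 2, Table 1). Self-smoothing also makes the return law nearly $d$-dimensional, so no small set of atoms can represent it (Proposition 1). To our knowledge, these are the first Wasserstein guarantees for multivariate returns that are polynomial in all parameters and assume neither densities nor a model class.

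**Table 1.** *Three regimes.* The reward noise is well spread, and $H=1/(1-\gamma)$.

| Horizon | Worst-case $\bar w_1$ error |
|---|---|
| $H\leq c\,d\log d$ | no faster than $n^{-6/\sqrt d}$, for every estimator |
| $H\geq C\,d\log d$ | of order $n^{-1/2}$ |
| $H\geq C\,d\log d\,(\log\log d)^2$ | at most $C\sqrt{SH^3/n}$, with $C$ universal |

## 2 Background and Notation

**Markov Decision Processes with Vector Rewards.** Let $(\mathcal X,\mathcal A,P,\mathcal R,\gamma)$ be a finite MDP with $S$ state–action pairs, discount $\gamma\in[\frac12,1)$ and horizon $H\triangleq1/(1-\gamma)$. At $(x,a)$, the reward $R\sim\mathcal R(\cdot|x,a)$ and the successor $X'\sim P(\cdot|x,a)$ are drawn independently. For a fixed policy $\pi$, $\eta^\pi(x,a)$ is the law of $\sum_{t\geq0}\gamma^tR_t\in\mathbb R^d$. It is the fixed point of the distributional Bellman operator $\mathcal T^\pi$, which is a $\gamma$-contraction in $\bar w_1(\eta,\eta')\triangleq\max_{x,a}w_1(\eta(x,a),\eta'(x,a))$ (Zhang et al., 2021). Vector norms are Euclidean, and $c,C$ denote positive universal constants.

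**Assumption 1** (Bounded, non-degenerate rewards). Every reward law $\mathcal R(\cdot|x,a)$ is supported in the unit ball, its support has diameter at most $b\leq2$, and its covariance is at least $\lambda\mathbf I$ for some $\lambda>0$.

Our results depend on the *smoothing ratio*
$$
v\triangleq\frac{\gamma^2\lambda}{(1-\gamma^2)\,b^2},\qquad\text{which satisfies}\qquad\frac{\lambda H}{6b^2}\leq v\leq\frac{\lambda H}{2b^2}.
$$
A reward covariance has trace at most $b^2/2$, so $H\geq4dv$. We call the noise *well spread* if $\lambda\asymp b^2/d$, as for uniform noise on a ball or on the vertices of a cube. Then $v\asymp H/d$, however small the amplitude $b$ is.

**Smoothed Laws and Scores.** Write $\mathsf G_\sigma\mu\triangleq\mu*\mathcal N(0,\sigma^2\mathbf I)$ and $s_{\mu,\sigma}\triangleq\nabla\log\mathsf G_\sigma\mu$. We identify smoothed laws with their densities. For laws with finite second moments, the continuous-level form of the multi-level risk is a relative entropy (Verdú, 2010):
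$$
\mathcal E_{\geq\sigma}(\nu;\mu)\triangleq\int_\sigma^\infty\mathbb E_{\mathsf G_u\mu}\|s_{\nu,u}-s_{\mu,u}\|^2\,2u\,du=2\,\mathrm{KL}(\mathsf G_\sigma\mu\,\|\,\mathsf G_\sigma\nu).\tag{1}
$$

## 3 Self-Smoothing and the Replay Critic

**Sums of Small Independent Vectors.** The mechanism needs only that each summand be small compared with the spread of everything that follows it.

**Theorem 1** (Gaussian domination). *Let $Y_0,\dots,Y_{T-1}$ be independent bounded vectors in $\mathbb R^d$. Let $V_T\succ0$ and $V_t\triangleq V_{t+1}+\mathrm{Cov}(Y_t)$. Suppose that, for some $v\geq1$,*
$$
(y-y')^\top V_{t+1}^{-1}(y-y')\leq1/v\qquad\text{for all }t\text{ and all }y,y'\in\operatorname{supp}Y_t .
$$
*Let $f$ be the density of $\mathrm{Law}(\sum_tY_t)*\mathcal N(0,V_T)$, and let $\Delta\triangleq\det V_0/\det V_T$.*

*(i) $\|f\|_2^2\leq\Delta^{3e^{-v}}\det(2\pi V_0)^{-1/2}$.*

*(ii) There are universal constants $v_0\geq16$ and $c_1>0$ such that, if $v\geq v_0$, some probability measure $\rho$ satisfies*
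$$
f\leq(e^d\Delta)^{\epsilon(v)}\;\rho*\mathcal N(0,V_0/16),\qquad\epsilon(v)\triangleq\exp(-c_1v/\log^2v).
$$

The Gaussian with covariance $V_T$ can be arbitrarily narrow, whereas the one in (ii) carries a sixteenth of the total covariance. Part (i) has the better exponent, but passing from $L^2$ to $L^1$ costs a volume factor that is exponential in $d$. Part (ii) avoids this factor.

We prove (ii) by exchanging one summand at a time for Gaussian variance. A Taylor expansion would lose a power of $1/v$ per dimension. We instead bound a smoothed test function at all covariances simultaneously. Wherever this bound is nearly attained, the higher derivatives of the test function must be small, and there the summand acts like a Gaussian (Lemma 1).

**Corollary 1** (Self-smoothing of returns). *Under Assumption 1 with $v\geq v_0$, set*
$$
\kappa\triangleq2d\,\epsilon(v),\qquad\bar\sigma^2\triangleq\frac{\lambda}{16(1-\gamma^2)},\qquad\sigma_*^2\triangleq\frac{b^2H}{d},\qquad K_\sigma\triangleq\big(e(1+\sigma_*^2/\sigma^2)\big)^{\kappa/2}.
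$$
*For every $(x,a)$ and $\sigma>0$ there is a probability measure $\rho$ with*
$$
\mathsf G_\sigma\eta^\pi(x,a)\leq K_\sigma\,\mathsf G_{\bar\sigma}\rho .
$$
*For $\sigma\leq\sigma_*$ we have $K_\sigma\leq(3\sigma_*/\sigma)^\kappa$.*

The measure $\rho$ is unrestricted and carries the modes of the return. The return law itself need not have a density, however large $v$ is (Remark 1).

**The Replay Critic.** We observe $n\geq\max\{2,S\}$ independent draws of $(R,X')$ at every pair.

**Definition 1** (Replay critic). Let $\hat P$ and $\hat{\mathcal R}$ be the empirical laws of the successors and of the rewards at each pair. The replay critic $\hat\eta$ is the return distribution function of $\pi$ in the MDP $(\mathcal X,\mathcal A,\hat P,\hat{\mathcal R},\gamma)$.

This is the certainty-equivalence estimator of Zhang et al. (2023). It uses neither $\lambda$ nor $b$. It stores $O(Snd)$ numbers, and a rollout of $\lceil H\log(H/\varepsilon)\rceil$ steps samples from it to accuracy $\varepsilon$. Its score field solves the score Bellman equation of Haußmann and Kandemir (2026) for the empirical MDP.

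## 4 Convergence Analysis

Assumption 1 is in force throughout this section. Appendix A contains all proofs.

### 4.1 Policy Evaluation

**Theorem 2** (The effective dimension controls the Wasserstein error).

*(i) If $v\geq v_0$, then*
$$
\mathbb E\,\bar w_1(\hat\eta,\eta^\pi)\leq C\,H^{3/2}\,(S/n)^{1/\max\{2,\,4\kappa\}}.
$$

*(ii) If $v\geq1$, then $\mathbb E\,\bar w_1(\hat\eta,\eta^\pi)\leq C'(S/n)^{1/\max\{2,\,12de^{-v}\}}$, where $C'$ depends only on $d,\gamma,\lambda,b$.*

The dimension enters (i) only through $\kappa$, and it disappears once $\kappa\leq\frac12$.

### 4.2 Learning the Score Field

To control the score far from the data, we add a wide component and set $\tilde\eta\triangleq(1-\frac1n)\hat\eta+\frac1n\mathcal N(0,H^2\mathbf I)$.

**Theorem 3** (The multi-level risk). *If $v\geq v_0$ and $0<\sigma\leq1$, then*
$$
\mathbb E\max_{x,a}\mathcal E_{\geq\sigma}\big(\tilde\eta(x,a);\eta^\pi(x,a)\big)\leq C\,d\,S\,H^2\log^3\!\Big(\frac{nH}\sigma\Big)\,K_\sigma\,\frac{e^{\sqrt{2\log n}}}{n}.
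$$

So resolving the field down to level $\sigma$ costs a factor $\sigma^{-\kappa}$, up to logarithms. The bound also covers rare events, because $(\sqrt{\mu(A)}-\sqrt{\nu(A)})^2\leq\mathrm{KL}(\mu\|\nu)$. At level $\sigma$, all Borel events whose probability is well above the risk are estimated with small relative error simultaneously.

### 4.3 The Threshold

**Theorem 4** (Lower bounds). *Let $\lambda\leq b^2/(256d)$, and consider any estimator that sees $n$ draws per pair.*

*(i) Let $\beta\triangleq e^{-C_2v}$ for a universal constant $C_2$, and suppose that $\kappa_-\triangleq\beta^2d/6\geq1$. On some MDP with known deterministic transitions and at most $CH\log(nd)$ pairs, the expected $\bar w_1$ error is at least $c\,b\,\beta^2\,n^{-1/\kappa_-}$.*

*(ii) Let $3\leq S\leq2d+1$ and $n\geq SH$. On some MDP with $S$ pairs, the expected $\bar w_1$ error is at least $c\sqrt{SH^3/n}$.*

For $v\geq1$ and MDPs of the size in (i), the reciprocal of the minimax exponent therefore lies between $\max\{2,de^{-2C_2v}/6\}$ and $\max\{2,12de^{-v}\}$.

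**Corollary 2** (Horizon threshold). *Let $d\geq36$ and $\lambda\leq b^2/(256d)$.*

*(i) If $v\leq c\log d$, every estimator has worst-case error at least $c\,b\,d^{-1/2}n^{-6/\sqrt d}$.*

*(ii) If $v\geq\log(6d)$, the replay critic converges at rate $\sqrt{S/n}$.*

*(iii) If $v\geq C\log d\,(\log\log d)^2$, its error is at most $C\sqrt{SH^3/n}$. In the range of Theorem 4(ii), this is minimax optimal up to a universal constant.*

Below the threshold, an accuracy of order $b/\sqrt d$ takes $2^{\sqrt d/6}$ samples. In regime (iii), $CSH^3/\varepsilon^2$ samples per pair suffice for every $\varepsilon$ and every $d$.

### 4.4 Atomic Critics

**Proposition 1** (Atoms remain cursed). *Let $v\geq v_0$ and $\varepsilon\leq b\sqrt H$. In every MDP and at every pair, a law with $M$ atoms of arbitrary weights that is within $\varepsilon$ of $\eta^\pi(x,a)$ in $w_1$ satisfies*
$$
M\geq\frac12\Big(\frac{\sqrt{\lambda dH}}{40\,\varepsilon}\Big)^{d}\Big(\frac{\varepsilon}{3b\sqrt H}\Big)^{\kappa}.
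$$

The bound applies to particle critics, categorical critics and the empirical law of Monte Carlo returns. In regime (iii), these need at least order $\varepsilon^{-(d-1/2)}$ atoms on *every* instance. A generative critic needs order $\varepsilon^{-2}$ stored transitions.

## 5 Related Work

**Statistical Distributional RL.** For scalar returns, Zhang et al. (2023) analyze certainty equivalence, and Rowland et al. (2024) and Peng et al. (2024) obtain the near-minimax sample size $\tilde O(H^3/\varepsilon^2)$. For vector returns, Wiltzer et al. (2024) and Kaya and Hashemi (2026) work in maximum mean discrepancy (MMD). The latter obtain sharp rates on grids whose size is exponential in $d$. Wu et al. (2023) bound Wasserstein errors for a Bellman-complete model class, and Mohammadi et al. (2026) pass from MMD to $w_1$ on a Sobolev class. Corollary 1 derives the regularity we need from the Bellman equation itself.

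**Estimation under Convolution.** Goldfeld et al. (2020) prove parametric rates for empirical measures smoothed at a fixed Gaussian level, and our variance bound (8) follows their argument. Schick and Wefelmeyer (2007) obtain root-$n$ density estimators for linear processes with regular innovation densities. Theorem 2 adds no noise and assumes no density.

**Self-Similar Measures.** With one state and finitely many reward values, the return law is a self-similar measure. Varjú (2019) and Kittle and Kogler (2024) accumulate smoothing across scales to prove absolute continuity under arithmetic separation conditions. For unbiased Bernoulli convolutions, Mosquera and Shmerkin (2018) bound the codimension by $C(1-\gamma)^2\log\frac1{1-\gamma}$. Theorem 1(i) bounds the correlation codimension by $6de^{-v}$, which is exponentially small in $H$. Our resonant example adapts the non-decaying Fourier coefficients of Erdős (1939).

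**Proof Techniques.** The sub-Gaussian estimate behind Theorem 1(i) is the positive-definiteness argument that Banaszczyk (1993) used for lattices. Part (ii) uses Lindeberg's replacement scheme and the trace-exponential potential of Ahlswede and Winter (2002). High-dimensional central limit theorems (Eldan et al., 2020) compare a sum with a single Gaussian. Their error does not vanish at a fixed horizon, so they do not give a rate in $n$.

## 6 Limitations and Conclusion

The threshold for the parametric rate is determined up to a constant factor. The dimension-free bound needs a further factor $(\log\log d)^2$, and we do not know whether it is necessary. The constants $v_0,c_1,C_2$ are not optimized. Assumption 1 excludes deterministic rewards, and the estimation results are tabular. Theorem 3 is a statistical statement and does not show that a network can be trained efficiently to this risk.

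Within these limits, the horizon decides whether multivariate distributional RL is cursed by dimension. Beyond a horizon of about $d\log d$, a little well-spread reward noise makes the whole joint law learnable at the parametric rate. Generative critics can exploit this with polynomial size, and atomic critics cannot.

## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*.
- Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*.
- Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*
- Bellemare, M. G., Dabney, W., and Munos, R. (2017). A distributional perspective on reinforcement learning. *ICML*.
- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli*.
- Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*
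- Erdős, P. (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.*
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*.
- Haußmann, M. and Kandemir, M. (2026). Stein variational distributional reinforcement learning. arXiv:2610.17925.
- Kaya, E. C. and Hashemi, A. (2026). A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866.
- Kittle, S. and Kogler, C. (2024). On absolute continuity of inhomogeneous and contracting on average self-similar measures. arXiv:2409.18936.
- Mohammadi, M., Zheng, Q., and Zhu, R. (2026). Vector-valued distributional reinforcement learning policy evaluation. arXiv:2601.18952.
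- Mosquera, C. A. and Shmerkin, P. (2018). Self-similar measures: asymptotic bounds for the dimension and Fourier decay of smooth images. arXiv:1710.06812.
- Peng, Y., Zhang, L., and Zhang, Z. (2024). Statistical efficiency of distributional temporal difference learning. *NeurIPS*.
- Rowland, M. et al. (2024). Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*.
- Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.*
- Varjú, P. (2019). Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.*
- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
- Wiltzer, H., Farebrother, J., Gretton, A., and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*.
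- Wu, R., Uehara, M., and Sun, W. (2023). Distributional offline policy evaluation with predictive error guarantees. *ICML*.
- Zhang, L., Peng, Y., Liang, J., Yang, W., and Zhang, Z. (2023). Estimation and inference in distributional reinforcement learning. arXiv:2309.17262.
- Zhang, P. et al. (2021). Distributional reinforcement learning for multi-dimensional reward functions. *NeurIPS*.

---

# Supplementary Material

## A Proofs

### A.1 Notation and Tools

The symbol $\xi$ denotes a standard Gaussian of the appropriate dimension.

**Gaussian Comparisons.** Comparing densities gives
$$
\mathcal N(0,A)\leq(\det B/\det A)^{1/2}\,\mathcal N(0,B)\qquad\text{for }0\prec A\preceq B.\tag{2}
$$
Let $g=\mathsf G_u\rho$ for a probability measure $\rho$, let $\|r-r_0\|\leq u$, and set $L_n\triangleq\exp(\frac12+\sqrt{2\log n})$. Then
$$
\int\frac{g(z-r)^2}{g(z-r_0)}\,dz\leq e,\qquad\int\big(g(z-r)-L_n\,g(z-r_0)\big)_+\,dz\leq\frac1n.\tag{3}
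$$
Both integrands are jointly convex in the two densities, so it suffices to take $\rho=\delta_0$. With $\delta=\|r-r_0\|/u\leq1$, the first integral is then $e^{\delta^2}$. The second is at most $\Pr(\delta\xi+\delta^2/2>\log L_n)\leq1/n$.

**Divergences.** Let $\mathrm{hel}(p,q)\triangleq\|\sqrt p-\sqrt q\|_2$. Its square is jointly convex, obeys data processing and is at most $\mathrm{KL}(p\|q)$. If $p\leq Bq$, then $\mathrm{KL}(p\|q)\leq(2+\log B)\,\mathrm{hel}^2(p,q)$ (Birgé and Massart, 1998, Lemma 5).

The empirical law $\hat p$ of $n$ draws from a law $p$ on $k$ points satisfies $\mathbb E\exp(\frac n2\mathrm{KL}(\hat p\|p))\leq2^{k-1}$ (Agrawal, 2020). By Jensen's inequality, $\delta_P\triangleq\max_{x,a}\mathrm{KL}(\hat P(\cdot|x,a)\|P(\cdot|x,a))$ satisfies
$$
\mathbb E\,\delta_P\leq\tfrac2n\log(S\,2^{S-1})\leq3S/n.\tag{4}
$$

**Trace Inequalities.** On symmetric matrices, $X\mapsto\operatorname{tr}e^X$ is convex with gradient $e^X$, and $\operatorname{tr}e^{X+Y}\leq\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson).

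### A.2 Two Points against a Gaussian

The next lemma compares a two-point average with a Gaussian average of the same variance. The function may be exponentially large, and a one-sided bound at all smaller variances compensates for this.

**Lemma 1.** *There is a universal $c_0\in(0,\frac1{10})$ with the following property. Let $N\geq1/c_0$ and $\theta\triangleq c_0/\log^2N$. Let $q_0\colon\mathbb R\to\mathbb R$ be measurable with $|q_0|\leq e^{\theta N}$, and set $q(m,a)\triangleq\mathbb E\,q_0(m+\sqrt{N+a}\,\xi)$ for $a\geq-N$. Suppose that*
$$
q(m,-\tau)\geq-\tau e^{\theta\tau}\qquad\text{for all }m\in\mathbb R,\ \tau\in[1,N].
$$
*Then, for $h\in[0,1]$, the average $\bar q\triangleq\frac12(q(h,0)+q(-h,0))$ satisfies $\bar q\geq\min\{1,\;q(0,h^2)-h^2/12\}$.*

*Proof.* We may assume $\bar q\leq1$. Let $Q\geq1$ be a universal constant, chosen below, and take $c_0\leq1/Q$. Write
$$
\ell\triangleq\log N\geq2,\qquad k_*\triangleq N/(Q\ell),\qquad D_k\triangleq\partial_m^kq(0,0),\qquad y_k\triangleq|D_k|^{2/k}.
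$$
With the Hermite polynomials $\mathrm{He}_k$, we have $\tau^{k/2}D_k=\mathbb E[\mathrm{He}_k(\xi)\,q(\sqrt\tau\xi,-\tau)]$ for $0<\tau\leq N$.

*High orders.* Taking $\tau=N$ gives $|D_k|\leq e^{\theta N}\sqrt{k!}\,N^{-k/2}$. For $k\geq k_*$ we have $2\theta N/k\leq2/\ell\leq1$, so $y_k\leq3k/N$.

*A doubling inequality.* Let $k\geq4$ be even and $\tau\in[1,N]$. The measure
$$
\nu(dx)\triangleq\big(q(\sqrt\tau x,-\tau)+\tau e^{\theta\tau}\big)\,\mathcal N(0,1)(dx)
$$
is nonnegative, and $\int\mathrm{He}_j\,d\nu=\tau^{j/2}D_j$ for $j\geq1$. Since $\mathcal N(h,\tau)+\mathcal N(-h,\tau)\geq\mathcal N(0,\tau)$, its mass is at most $2(\bar q+\tau e^{\theta\tau})\leq m_\tau\triangleq4\tau e^{\theta\tau}$.

The zeros of $\mathrm{He}_j$ are real, symmetric and at most $2\sqrt j$ in modulus. With $g(x)\triangleq(x^2-8k)_+$, factoring over pairs of zeros gives
$$
|\mathrm{He}_k|\leq(g+8k)^{k/2},\qquad\mathrm{He}_{2k}\geq g^k-(8k)^k.
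$$
The first bound, with the Minkowski and Cauchy–Schwarz inequalities, gives $\tau y_k\leq m_\tau^{1/k}\|g\|_{L^k(\nu)}+8k\,m_\tau^{2/k}$. The second gives $\|g\|_{L^k(\nu)}\leq\tau y_{2k}+8k\,m_\tau^{1/k}$. Hence
$$
y_k\leq m_\tau^{1/k}\,y_{2k}+16\,(k/\tau)\,m_\tau^{2/k}.\tag{5}
$$

*Low orders.* For even $k$ with $4\leq k<k_*$, choose $\tau_k\triangleq Qk\min\{k,\ell\}\in[1,N]$. Then $m_{\tau_k}^{1/k}\leq Q^{1/k}B_k$, where $B_k\triangleq(4k^2)^{1/k}e^{1/\ell}\geq1$. Iterate (5) along $k_i=2^ik$ up to the first index $I$ with $k_I\geq k_*$. We have $I\leq2\ell$, and the terms that arise are bounded as follows.

- The product $\prod_{i<I}B_{k_i}$ is at most a universal constant $B$.
- Each term carries a power of $Q$ of at most $\frac12$, since $\sum_{j<i}1/k_j+2/k_i=2/k$.
- Since $k_I<2k_*$, we have $y_{k_I}\leq6/Q$.
- $\sum_{i<I}k_i/\tau_{k_i}\leq Q^{-1}(\sum_i1/k_i+I/\ell)\leq3/Q$.

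So $y_k\leq54B^2Q^{-1/2}$. Choosing $Q$ large and then $c_0$ small, the two ranges together give $y_k\leq k/100$ for every even $k\geq4$.

*Comparison.* The function $q(\cdot,0)$ is entire. The bound on $|D_k|$ and $\mathbb E|\xi|^k\leq\sqrt{k!}$ allow termwise integration of its Taylor series in $q(0,h^2)=\mathbb E\,q(h\xi,0)$. The odd terms vanish and the terms of order zero and two cancel, so
$$
q(0,h^2)-\bar q=\sum_{j\geq2}D_{2j}h^{2j}\Big(\frac1{2^jj!}-\frac1{(2j)!}\Big)\leq h^4\sum_{j\geq2}\frac{(j/100)^j}{j!}\leq h^4\sum_{j\geq2}\Big(\frac e{100}\Big)^j\leq\frac{h^2}{12}.\qquad\square
$$

### A.3 Gaussian Domination

Write $\Sigma_t\triangleq\mathrm{Cov}(Y_t)$, and let $Y_t'$ be an independent copy of $Y_t$.

*Proof of Theorem 1(i).* Let $W_t\triangleq Y_t-Y_t'$ and $\Psi_t(\omega)\triangleq\sum_{j<t}\mathbb E[1-\cos(W_j^\top\omega)]$. Interpolate $\Psi_t$ and $V_t$ linearly to real $r\in[0,T]$, and set
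$$
m(r)\triangleq\int\exp\big(-\Psi_r(\omega)-\tfrac12\omega^\top V_r\omega\big)\,d\omega .
$$
We have $m(0)=(2\pi)^{d/2}(\det V_0)^{-1/2}$. The squared modulus of the characteristic function of $Y_t$ is $\mathbb E\cos(W_t^\top\omega)$. So Plancherel's identity and $x\leq e^{x-1}$ give $(2\pi)^d\|f\|_2^2\leq m(T)$.

Let $\nu_r$ be the probability measure proportional to the integrand of $m(r)$. The function $e^{-\Psi_r}$ is the characteristic function of a compound Poisson law. Its convolution with $e^{-\omega^\top V_r\omega/2}$ is therefore positive definite, and so is largest at the origin. Expanding the square, this says that
$$
\mathbb E_{\nu_r}e^{z^\top V_r\omega}\leq e^{z^\top V_rz/2}\qquad\text{for every }z.
$$
For $r\in(t,t+1)$ and fixed $W_t\neq0$, the variable $X\triangleq W_t^\top\omega$ is thus sub-Gaussian under $\nu_r$, with variance proxy $l\triangleq W_t^\top V_r^{-1}W_t\leq1/v$. Integrating its tail and using $e^{-1/l}\leq l/e$,
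$$
\mathbb E_{\nu_r}[X^2\mathbf 1\{|X|>2\}]\leq(8+4l)e^{-2/l}\leq(12/e)\,l\,e^{-v}.
$$
Now $1-\cos x\geq x^2/4$ for $|x|\leq2$, and $\mathbb E\,W_tW_t^\top=2\Sigma_t$. Hence
$$
(\log m)'(r)=\mathbb E\,\mathbb E_{\nu_r}\big[\tfrac14X^2-(1-\cos X)\big]\leq3e^{-v}\operatorname{tr}(\Sigma_tV_r^{-1})=-3e^{-v}(\log\det V_r)'.
$$
Integrating over $[0,T]$ proves (i). $\square$

*Proof of Theorem 1(ii).* Let $N\triangleq v/16$, let $\theta$ be as in Lemma 1, and let $\epsilon\triangleq ve^{-\theta N}$. For $c_1=c_0/32$ and $v_0$ large, we have $N\geq1/c_0$, $\theta v\geq8$ and $\epsilon\leq\epsilon(v)$.

Fix a bounded continuous $\phi\geq0$ with $\phi*\mathcal N(0,V_0/16)\leq1$ everywhere. Define
$$
U_t(z,A)\triangleq\mathbb E\,\phi\Big(z+\sum_{j<t}Y_j+A^{1/2}\xi\Big),\qquad F_t(A)\triangleq\operatorname{tr}\psi\big(V_t^{-1/2}AV_t^{-1/2}\big),\qquad\psi(x)\triangleq e^{-\theta(vx-3N)}.
$$
With $\Gamma_t\triangleq(\det V_0/\det V_t)^\epsilon$, we prove by induction that
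$$
U_t(z,A)\leq\Gamma_t\,e^{F_t(A)}\qquad\text{for all }z\text{ and all }A\succeq V_t/16.\tag{6}
$$
For $t=0$ this follows from the choice of $\phi$. Assume it for $t$. The statement is invariant under linear changes of coordinates, so we take $V_{t+1}=v\mathbf I$ and write $\Sigma=\Sigma_t$. Then $\|Y_t-Y_t'\|\leq1$, $\Sigma\preceq\mathbf I$ and $F_{t+1}(A)=\operatorname{tr}e^{-\theta(A-3N\mathbf I)}$.

*Raising small eigenvalues.* It suffices to treat $A\succeq3N\mathbf I$. By (2), raising an eigenvalue $x\in[N,3N)$ of $A$ to $3N$ lowers $\log U_{t+1}$ by at most
$$
\tfrac12\log(3N/x)\leq(3N-x)/(2N)\leq\theta(3N-x).
$$
It lowers $F_{t+1}$ by $e^{\theta(3N-x)}-1$, which is at least as much.

*Changing the potential.* For every symmetric $B$,
$$
F_t(B)\leq F_{t+1}(B-\Sigma/4)+e^{-\theta N}\operatorname{tr}\Sigma/v.\tag{7}
$$
To see this, let $J\triangleq(\mathbf I+\Sigma/v)^{-1/2}$ and $X\triangleq(B-\Sigma/4)/v$. Then $V_t^{-1/2}BV_t^{-1/2}=JXJ+\frac14(\mathbf I-J^2)$. A unit eigenvector $u$ of this matrix has the eigenvalue $(Ju)^\top X(Ju)+\frac14(1-\|Ju\|^2)$, which is a convex combination of $\frac14$ and the eigenvalues of $X$. Apply Jensen's inequality to $\psi$ and sum over an eigenbasis to get
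$$
F_t(B)\leq\operatorname{tr}(J\psi(X)J)+\psi(\tfrac14)\operatorname{tr}(\mathbf I-J^2).
$$
This implies (7), as $0\preceq\mathbf I-J^2\preceq\Sigma/v$ and $\psi(\frac14)=e^{-\theta N}$.

*One-dimensional slices.* Fix $z$ and $A\succeq3N\mathbf I$, and set
$$
E\triangleq e^{-\theta(A-\Sigma/4-3N\mathbf I)}\preceq2\mathbf I,\qquad\Gamma\triangleq\Gamma_t\exp\big(\operatorname{tr}E+e^{-\theta N}\operatorname{tr}\Sigma/v\big).
$$
Write $(Y_t+Y_t')/2=\bar Y$ and $(Y_t-Y_t')/2=hu$, with $\|u\|=1$ and $0\leq h\leq\frac12$. Given these variables, let $p\triangleq u^\top Eu\in(0,2]$ and
$$
g(m,a)\triangleq U_t(z+\bar Y+mu,\;A+a\,uu^\top)/\Gamma,\qquad a\geq-N.
$$
With $\bar g\triangleq\frac12(g(h,0)+g(-h,0))$, we have $U_{t+1}(z,A)=\Gamma\,\mathbb E\bar g$.

The hypothesis (6) applies to $g$, because $A+a\,uu^\top\succeq2N\mathbf I\succeq V_t/16$. With (7) and the Golden–Thompson inequality, it gives
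$$
g(m,a)\leq\exp\big(p(e^{-\theta a}-1)\big).
$$
In particular $g(\cdot,0)\leq1$. For $\tau\in[0,N]$ we have $\det(A-\tau uu^\top)\geq\frac23\det A$, so (2) gives $0\leq g(\cdot,-\tau)\leq2$.

*Applying the lemma.* Set $q\triangleq(1-g)/(2p\theta)$. It is the Gaussian smoothing of $q_0\triangleq q(\cdot,-N)$, and it has three properties.

- $|q_0|\leq1/(2p\theta)$.
- Since $\min\{2,e^x\}\leq1+2x$ for $x\geq0$, we have $q(m,-\tau)\geq-(e^{\theta\tau}-1)/\theta\geq-\tau e^{\theta\tau}$.
- Using $1-e^{-x}\geq0.9x$ on $[0,0.2]$ twice, we have $q(0,h^2)\geq h^2/3$.

If $2p\theta\geq e^{-\theta N}$, Lemma 1 gives $\bar q\geq h^2/4$, that is, $\bar g\leq1-\frac12p\theta h^2$. Otherwise we use $\bar g\leq1$. In both cases,
$$
\bar g\leq1-\tfrac12p\theta h^2+\tfrac14e^{-\theta N}h^2 .
$$

*Closing the induction.* We have $\mathbb E[h^2uu^\top]=\Sigma/2$. Averaging and using $1+x\leq e^x$,
$$
U_{t+1}(z,A)\leq\Gamma_t\exp\Big(\operatorname{tr}E-\tfrac\theta4\operatorname{tr}(E\Sigma)+\tfrac12e^{-\theta N}\operatorname{tr}\Sigma\Big).
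$$
By convexity of the trace exponential, $\operatorname{tr}E-\frac\theta4\operatorname{tr}(E\Sigma)\leq F_{t+1}(A)$. Also $\frac12\operatorname{tr}\Sigma\leq v\log\det(\mathbf I+\Sigma/v)=v\log(\det V_t/\det V_{t+1})$. This proves (6) for $t+1$.

*Duality.* Take $t=T$, $z=0$ and $A=V_T$ in (6), where $F_T(V_T)=de^{-13\theta N}\leq d\epsilon$. With $K\triangleq(e^d\Delta)^{\epsilon}$, homogeneity gives
$$
\int\phi f\leq K\sup_z\,\big(\phi*\mathcal N(0,V_0/16)\big)(z)\qquad\text{for all bounded continuous }\phi\geq0.
$$
Let $\mathcal C$ be the set of nonnegative measures that lie below $K\rho*\mathcal N(0,V_0/16)$ for some sub-probability measure $\rho$. It is convex and weak-$*$ compact in $C_0(\mathbb R^d)^*$, because the sub-probability measures are, and Gaussian convolution preserves $C_0$. If $f\notin\mathcal C$, the Hahn–Banach theorem gives $\phi\in C_0$ with
$$
\int\phi_+f\geq\int\phi f>\sup_{\nu\in\mathcal C}\int\phi\,d\nu=K\sup_z\big(\phi_+*\mathcal N(0,V_0/16)\big)(z).
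$$
This is a contradiction. So $f\in\mathcal C$, and adding mass makes $\rho$ a probability measure. $\square$

*Proof of Corollary 1.* Choose $T$ with $\lambda\gamma^{2T}/(1-\gamma^2)\leq\sigma^2$, and condition on the pairs visited up to time $T$. The vectors $Y_t\triangleq\gamma^tR_t$, $t<T$, are then independent of each other and of the remaining return.

Take $V_T=\sigma^2\mathbf I$. Backward induction gives $V_t\succeq\lambda\gamma^{2t}(1-\gamma^2)^{-1}\mathbf I$. The support of $Y_t$ has diameter at most $\gamma^tb$, so the hypothesis of Theorem 1 holds with the smoothing ratio $v$, and $V_0/16\succeq\bar\sigma^2\mathbf I$. The arithmetic–geometric mean inequality gives $\Delta\leq(1+\sigma_*^2/\sigma^2)^d$.

Theorem 1(ii) now gives the claim for the conditional law of the first $T$ terms. Convolving with the remaining return and averaging over the paths change only $\rho$. $\square$

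### A.4 Policy Evaluation

At a fixed pair, write $\mathcal R$ and $\hat{\mathcal R}$ for its true and empirical reward laws, and fix $r_0\in\operatorname{supp}\mathcal R$. Let $\zeta$ be the law of $\gamma$ times the true return from the successor pair, so that $\eta^\pi(x,a)=\mathcal R*\zeta$.

The density $f_\sigma\triangleq\mathsf G_\sigma\zeta$ is the image under $z\mapsto\gamma z$ of a mixture of laws $\mathsf G_{\sigma/\gamma}\eta^\pi(x',a')$. This is the commutation identity of Haußmann and Kandemir (2026, Lemma 1). For $v\geq v_0$ we have $K_{\sigma/\gamma}\leq K_\sigma$ and $(\gamma\bar\sigma)^2=vb^2/16\geq b^2$. So Corollary 1 gives
$$
f_\sigma\leq K_\sigma\,g_\sigma,\qquad\text{where }g_\sigma=\mathsf G_b\rho\text{ for a probability measure }\rho.
$$

*Proof of Theorem 2.* Let $\bar\eta$ be the return distribution function for the true transitions and the empirical rewards.

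*Transitions.* For a $1$-Lipschitz $\phi$, telescope $\phi(\sum_t\gamma^tR_t)$ along the partial sums. The $t$-th increment is at most $\gamma^t$ in modulus and depends on the trajectory up to time $t$. The laws of this trajectory under $\hat P$ and $P$ have relative entropy at most $t\delta_P$. By Pinsker's inequality,
$$
\bar w_1(\hat\eta,\bar\eta)\leq\sum_t\gamma^t\sqrt{2t\delta_P}\leq\sqrt{2H^3\delta_P}.
$$
By (4), the expectation is at most $\sqrt{6SH^3/n}$.

*Rewards.* By contraction, $\bar w_1(\bar\eta,\eta^\pi)\leq H\max_{x,a}w_1(\hat{\mathcal R}*\zeta,\mathcal R*\zeta)$. Let $\nu\triangleq(\hat{\mathcal R}-\mathcal R)*\zeta$ and $\sigma_j\triangleq2^{-j}\sigma_*$. A $1$-Lipschitz $\phi$ decomposes as
$$
\phi=\mathsf G_{\sigma_*}\phi+\sum_{j\geq1}\mathsf G_{\sigma_j}\big(\phi-\mathsf G_{\sqrt3\sigma_j}\phi\big),\qquad\text{with }\|\phi-\mathsf G_u\phi\|_\infty\leq u\sqrt d.
$$
Therefore
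$$
w_1(\hat{\mathcal R}*\zeta,\mathcal R*\zeta)\leq W+\sqrt{3d}\sum_{j\geq1}\sigma_j\|\mathsf G_{\sigma_j}\nu\|_1,\qquad W\triangleq\int\|z-r_0\|\,\big|\mathsf G_{\sigma_*}(\hat{\mathcal R}-\mathcal R)(z)\big|\,dz .
$$
The function $\mathsf G_\sigma\nu$ is a centered average of $n$ independent copies of $f_\sigma(\cdot-R)$. For every positive probability density $q$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\|\mathsf G_\sigma\nu\|_1^2\leq\frac1n\,\mathbb E\int\frac{f_\sigma(z-R)^2}{q(z)}\,dz.\tag{8}
$$
The same step with $q=\mathcal N(r_0,\sigma_*^2\mathbf I)$ gives $\mathbb EW^2\leq ed\sigma_*^2/n$, by (3) and $\sigma_*\geq b$.

*Part (i).* With $q=g_\sigma(\cdot-r_0)$, (3) bounds (8) by $eK_\sigma^2/n$. Let $\alpha\triangleq\min\{1,1/(2\kappa)\}$. Bounding a maximum of squares by their sum,
$$
\mathbb E\max_{x,a}\|\mathsf G_{\sigma_j}\nu\|_1\leq2\min\big\{1,K_{\sigma_j}\sqrt{S/n}\big\}\leq2K_{\sigma_j}^\alpha(S/n)^{\alpha/2}\leq2\sqrt{3\cdot2^j}\,(S/n)^{\alpha/2}.
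$$
The series over $j$ converges, and $\sqrt d\,\sigma_*=b\sqrt H$. Since $n\geq S$, we obtain $\mathbb E\,\bar w_1(\bar\eta,\eta^\pi)\leq CbH^{3/2}(S/n)^{\alpha/2}$. Adding the transition term proves (i).

*Part (ii).* Repeat the proof of Corollary 1 with Theorem 1(i). Convolution and averaging preserve $L^2$ bounds, so $\|f_\sigma\|_2^2\leq C'\sigma^{-6de^{-v}}$ for $\sigma\leq\sigma_*$.

Take $q(z)\propto(1+\|z\|)^{-d-1}$ in (8). The ball $\|z\|\leq H+1$ contributes at most $C'\|f_\sigma\|_2^2$ to the integral. Outside it, $f_\sigma(z-R)\leq C'\exp(-(\|z\|-H)^2/(4\sigma_*^2))$ uniformly in $\sigma\leq\sigma_*$, because returns have norm at most $H$. So (8) is at most $C'\sigma^{-6de^{-v}}/n$. The argument for (i) now applies with $3de^{-v}$ in place of $\kappa$. $\square$

### A.5 The Score Field

*Proof of Theorem 3.* *One step.* Split $f_\sigma(\cdot-r)=f_r^{(1)}+f_r^{(2)}$, where
$$
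f_r^{(1)}\triangleq\min\{f_\sigma(\cdot-r),\;K_\sigma L_n\,g_\sigma(\cdot-r_0)\}.
$$
By (3), $\int f_r^{(2)}\leq K_\sigma/n$ for $r\in\operatorname{supp}\mathcal R$. Let $\hat p_i$ and $p_i$ be the averages of $f_r^{(i)}$ under $\hat{\mathcal R}$ and $\mathcal R$. Then
$$
\mathbb E\,\mathrm{hel}^2(\hat p_1,p_1)\leq\int\frac{\mathbb E(f_R^{(1)})^2}{n\,p_1}\leq\frac{K_\sigma L_n}n,\qquad\mathrm{hel}^2(\hat p_2,p_2)\leq\int(\hat p_2+p_2)\leq\frac{2K_\sigma}n .
$$
The squared Hellinger distance is subadditive over sums of nonnegative functions. So $d_\sigma\triangleq\max_{x,a}\mathrm{hel}(\hat{\mathcal R}*f_\sigma,\mathcal R*f_\sigma)$ satisfies $\mathbb E\,d_\sigma^2\leq SK_\sigma(L_n+2)/n$. By data processing, $d_\sigma$ is nonincreasing in $\sigma$.

*Recursion over levels.* Let $h_\sigma\triangleq\max_{x,a}\mathrm{hel}(\mathsf G_\sigma\hat\eta(x,a),\mathsf G_\sigma\eta^\pi(x,a))$. In the Bellman equation for $\hat\eta$, replace the successor laws, the transitions and the rewards by their true versions, in this order. Commutation, convexity and data processing give
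$$
h_\sigma\leq h_{\sigma/\gamma}+\sqrt{\delta_P}+d_\sigma .
$$
Both return laws are supported in the ball of radius $H$, so $h_u\leq H/u$. Let $\Lambda\triangleq\log(nH/\sigma)\geq1$. After $\lceil H\Lambda\rceil$ iterations the level is at least $nH$, so $h_\sigma\leq\lceil H\Lambda\rceil(\sqrt{\delta_P}+d_\sigma)+1/n$. With (4),
$$
\mathbb E\,h_\sigma^2\leq CH^2\Lambda^2SK_\sigma L_n/n .
$$

*Relative entropy.* Passing from $\hat\eta$ to $\tilde\eta$ adds at most $\sqrt{2/n}$ to the Hellinger distance. For $\|y\|\leq H$, maximizing the density ratio gives
$$
\mathcal N(y,\sigma^2\mathbf I)\leq\sqrt e\,(1+H^2/\sigma^2)^{d/2}\,\mathcal N(0,(H^2+\sigma^2)\mathbf I).
$$
Hence $\mathsf G_\sigma\eta^\pi\leq B\,\mathsf G_\sigma\tilde\eta$ with $\log B\leq Cd\Lambda$. The Birgé–Massart inequality and (1) complete the proof. $\square$

### A.6 Lower Bounds

Let $p\triangleq32\lambda/b^2\leq1/(8d)$. For $l\in(\frac18,\frac14]$, let $\mathcal D_l$ put mass $p$ on each of the $2d$ points $\pm bl\,e_i$, and the remaining mass at $0$. Its covariance is $2pb^2l^2\mathbf I\succeq\lambda\mathbf I$. Both constructions have one action.

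*Proof of Theorem 4(i).* We take $b=1$ and use rewards of norm at most $\frac12$. Scaling by $b$ gives the general case.

*A resonant chain.* Choose the integer $j_0$ with $2^{j_0}\in[4\sqrt d,8\sqrt d)$, and set
$$
J\triangleq\Big\lceil\frac{8\log(16n/\beta)}{\beta^2d}\Big\rceil,\qquad L\triangleq\lceil H(j_0+J)\rceil\leq CH\log(nd).
$$
The chain moves $0\to1\to\dots\to L$ and stays at $L$. For $t<L$, choose $l_t\in(\frac18,\frac14]$ such that $\gamma^tl_t$ is an integer power of two. For $t\geq L$, let $l_t=\frac14$.

State $t\geq1$ has the reward law $\mathcal D_{l_t}$. Draw $z_1,\dots,z_{2n}$ independently and uniformly from $[0,2^{-j_0}]^d$. The reward at state $0$ is $z_I$, for a uniform index $I$, plus an independent draw from $\mathcal D_{l_0}$. Assumption 1 holds for every realization of the points. The return from state $0$ is $z_I+Y$, where $Y$ is the discounted sum of the noise draws.

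*Resonances.* Let $j_0\leq j<j_0+J$ and $x_t\triangleq2^j\gamma^tl_t$. Each coordinate of $Y$ satisfies
$$
\mathbb E\cos(2\pi2^jY_i)=\prod_{t\geq0}\big(1-2p(1-\cos2\pi x_t)\big).
$$
If $x_t\geq1$, then $t<L$ and $x_t$ is an integer, so the factor is one. If $x_t<1$, then $2^j\gamma^t<8$, so these terms have $\sum x_t^2\leq4/(1-\gamma^2)$. Every factor is at least $\exp(-8\pi^2px_t^2)$, since $4p\leq\frac12$. The product is therefore at least $\beta=e^{-C_2v}$, with $C_2=4096\pi^2$.

*A test function.* Let
$$
\Phi(y)\triangleq\frac1{dJ}\sum_{i\leq d}\;\sum_{j_0\leq j<j_0+J}\cos(2\pi2^jy_i).
$$
Then $|\Phi|\leq1$, $\mathbb E\Phi(Y)\geq\beta$, and $\Phi$ is $16\pi2^J$-Lipschitz.

Fix $y$, and let $z$ be uniform on the cube. Every nonempty product of distinct cosines in $\Phi(y-z)$ has mean zero, because a signed sum of distinct powers of two is nonzero. Using $e^{ax}\leq\cosh a+x\sinh a$ for $|x|\leq1$, we get $\mathbb E\,e^{a\,dJ\,\Phi(y-z)}\leq(\cosh a)^{dJ}$. Chernoff's bound gives
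$$
\Pr\big(\Phi(y-z)>\beta/2\big)\leq e^{-\beta^2dJ/8}\leq\beta/(16n).
$$

*Unseen points.* Reveal the sampled indices and their points to the estimator. The set $\mathcal U$ of unsampled indices has at least $n$ elements, and its points remain independent and uniform. Let
$$
\phi(y)\triangleq\max_{k\in\mathcal U}\big(\Phi(y-z_k)-\beta/2\big)_+ .
$$
The true return law gives $\phi$ a mean of at least $\frac{|\mathcal U|}{2n}\cdot\frac\beta2\geq\frac\beta4$. The estimate does not depend on the unseen points, so by a union bound it gives $\phi$ an expected mean of at most $\beta/8$. The expected $w_1$ error is thus at least $\beta/(128\pi2^J)$.

Finally, $2^J\leq2(16n/\beta)^{1/\kappa_-}\leq32\,n^{1/\kappa_-}/\beta$. Some realization of the points has at least the average error, which proves (i). $\square$

**Remark 1** (A fixed cycle). If $\gamma^m=\frac12$ for an integer $m$, the resonant lengths $l_t$ have period $m$. The chain then closes into a cycle, and $m+1$ states suffice for every $n$. The Fourier coefficients of $Y$ stay above $\beta$ at all frequencies $2^j$, so $Y$ has no density, for any value of $v$.

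*Proof of Theorem 4(ii).* Let $k\triangleq\lfloor(S-1)/2\rfloor$, $\delta\triangleq\sqrt{kH/(6n)}\leq\frac12$ and $\omega\in\{\pm1\}^k$. The root has mean reward $0$ and loops with probability $\gamma$. With probability $(1\pm\omega_i\delta)/(2kH)$ it moves to an absorbing state with mean reward $\pm e_i/2$. Every state has the additive noise $\mathcal D_{1/4}$. If $S$ is even, we add an unreachable state.

Let $\chi(x)\triangleq\operatorname{sign}(x)(|x|-H/8)_+$. The absorption time $T$ has $\mathbb E\gamma^T=\gamma/(1+\gamma)\geq\frac13$, and the discounted noise $Y$ is symmetric. So the root return $Z$ satisfies
$$
\omega_i\,\mathbb E\chi(Z_i)=\frac\delta k\,\mathbb E\chi\big(\gamma^TH/2+Y_i\big)\geq\frac\delta k\Big(\frac H6-\frac H8\Big)=\frac{\delta H}{24k}.
$$
Projecting an estimate $Q$ onto the ball of radius $H$ does not increase its error. On this ball at most $64$ coordinates reach $H/8$ in modulus, so every function $\sum_i\pm\chi(z_i)$ is $8$-Lipschitz there. Hence the $w_1$ error is at least $\delta H/(192k)$ times the number of indices $i$ at which the sign of $\mathbb E_Q\chi(z_i)$ differs from $\omega_i$.

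Flipping one $\omega_i$ changes the law of the data by a relative entropy of at most $3n\delta^2/(kH)=\frac12$, and so by a total variation of at most $\frac12$. For uniform $\omega$, each sign is therefore wrong with probability at least $\frac14$. The expected error is at least $\delta H/768\geq c\sqrt{SH^3/n}$. $\square$

*Proof of Corollary 2.* If $v\leq(\log d)/(4C_2)$, then $\beta^2\geq d^{-1/2}$ and $\kappa_-\geq\sqrt d/6\geq1$, so Theorem 4(i) gives (i). If $v\geq\log(6d)$, then $12de^{-v}\leq2$, and Theorem 2(ii) gives (ii). In (iii) we have $v\geq v_0$ and $\kappa\leq\frac12$ for $C$ large, so Theorems 2(i) and 4(ii) apply. $\square$

*Proof of Proposition 1.* Let $\sigma\triangleq\varepsilon/\sqrt d\leq\sigma_*$. The atomic law is within $2\varepsilon$ of $\mathsf G_\sigma\eta^\pi(x,a)$ in $w_1$. By Markov's inequality, the smoothed law gives mass at least $\frac12$ to the union of the $M$ balls of radius $4\varepsilon$ around the atoms.

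By Corollary 1, its density is at most $K_\sigma(2\pi\bar\sigma^2)^{-d/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
$$
\frac12\leq MK_\sigma\Big(\frac{4\sqrt e\,\varepsilon}{\bar\sigma\sqrt d}\Big)^d .
$$
The claim follows from $\bar\sigma^2\geq\lambda H/32$, $4\sqrt{32e}<40$ and $K_\sigma\leq(3b\sqrt H/\varepsilon)^\kappa$. $\square$
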